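# CQ-free optimality conditions and strictly feasible reformulations of subexponential order for completely positive problems over polyhedral cones

Claude

*Autonomous unpublished manuscript*

**Abstract** We study convex problems over the cone generated by the matrices $tt^\top$, $t\in K$, where $K\subset\mathbb R^p$ is a polyhedral cone with $m$ inequalities. This class contains completely positive programs and the duals of $K$-semidefinite problems. We prove, for arbitrary real data, that every face of this cone is a linear image of a standard completely positive cone of order $\exp((p+m)^{o(1)})$. Hence every feasible problem has a strictly feasible completely positive reformulation of that order. For a differentiable cost we obtain an optimality criterion without constraint qualifications, and for a linear cost a strong dual, each with a single copositivity constraint. If $K$ and a facial reduction sequence are given over the rationals or a real number field, the order is polynomial in their encoding length, whatever the number of reduction steps, and the dual is computable from them in polynomial time.

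**Keywords** Conic optimization, set-semidefinite optimization, completely positive cone, facial reduction, immobile indices, strong duality

**AMS 2010 subject classifications** 90C25, 90C20, 90C46, 90C60

## 1. Introduction

Most of the duality theory of conic optimization, and most of its numerical methods, presuppose a strictly feasible point. When there is none, facial reduction [4] replaces the cone by its smallest face containing the feasible set. In semidefinite programming this face is a copy of a smaller semidefinite cone, so the reduced problem is a strictly feasible problem of the same kind (see [16]). For other cones the reduced problem is in general only an abstract one.

For this reason Kostyukova and Tchemisova [11] developed an explicit theory for $K$-semidefinite problems, in which a quadratic form must be nonnegative on a polyhedral cone $K$. They proved that the immobile indices form a finite union of polyhedra. From this they derived optimality conditions that need no constraint qualification (are *CQ-free*), and a strong dual.

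In this paper we consider the other member of their primal-dual pair: optimization over the cone generated by $tt^\top$, $t\in K$. Such problems arise as exact convex reformulations of nonconvex quadratic programs [1, 5, 10], and these reformulations typically violate the Slater condition.

On this side, the passage to immobile indices has to be iterated. One takes the zeros of a form that is nonnegative on $K$, then the zeros of a form that is nonnegative only on the resulting union of polyhedra, and so on. There are two obvious ways to describe the outcome, and both are exponential. One can list the polyhedra, but there may be exponentially many. One can nest first-order conditions, but their size doubles at each step, and linearly many steps may be unavoidable (Example 1).

The purpose of this work is to show that the exponential growth can be avoided. For arbitrary real data, the reduced problem is equivalent to a strictly feasible, standard completely positive problem of subexponential order. For a reduction sequence given over a real number field, the order is polynomial in the encoding length of $K$ and the sequence. We do not know whether polynomial order suffices for all real data, and we do not address the cost of finding the sequence.

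Section 2 fixes the setting, and section 3 states the main theorems and compares them with earlier work. Section 4 studies iterated zero sets, and section 5 contains the proofs of the theorems. Dual formulations and consequences for quadratic programming are given in section 6, and conclusions in section 7.

## 2. Problem statement and basic notation

Let $\mathcal S(p)$ be the space of symmetric $p\times p$ matrices with $A\bullet B=\operatorname{trace}(AB)$. We write $A[t]=t^\top At$. The norm $\|A\|$ is the largest absolute value of an entry, $|t|$ is the $\ell_1$-norm, and $\mathbf 1$ is the vector of ones. For an index set $J$, the subspace $\mathbb R^J$ consists of the vectors supported in $J$.

For a closed cone $Z\subset\mathbb R^p$, not necessarily convex, put
$$\mathcal C^Z=\{A\in\mathcal S(p):A[t]\ge0\ \ \forall t\in Z\},\qquad \mathcal{CP}(Z)=\operatorname{conv}\{tt^\top:t\in Z\}.$$
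These closed convex cones are dual to each other. For $Z=\mathbb R^N_+$ they are the copositive cone $\mathcal{COP}^N$ and the completely positive cone $\mathcal{CP}^N$.

Throughout,
$$K=\{t\in\mathbb R^p:\mathbf At=0,\ \mathbf Bt\ge0\},\qquad \mathbf B\in\mathbb R^{m\times p},\qquad \nu=2p+m.$$
We consider the problem
$$\text{minimize } c(W)\quad\text{subject to}\quad A_i\bullet W=\beta_i,\ i=1,\dots,n,\quad W\in\mathcal{CP}(K),\tag{1}$$
where $c$ is convex and differentiable on $\mathcal S(p)$. For linear $c$ this is, up to sign, the Lagrangian dual (46) of [11]. The *minimal face* of a feasible problem (1) is the smallest face of $\mathcal{CP}(K)$ containing its feasible set.

### 2.1. Chains and faces

Given $Q_1,\dots,Q_d\in\mathcal S(p)$, put
$$Z_0=K,\qquad Z_k=\{t\in Z_{k-1}:Q_k[t]=0\}.$$
We call the sequence a *chain* on $K$ if $Q_k\in\mathcal C^{Z_{k-1}}$ for all $k$. Its *zero set* is $Z=Z_d$. The immobile indices of a feasible $K$-semidefinite problem generate the zero set of a chain of length one: take for $Q_1$ the constraint matrix at a relative interior point of the feasible set.

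**Lemma 1**
The faces of $\mathcal{CP}(K)$ are exactly the cones $\mathcal{CP}(Z)$, where $Z$ is the zero set of a chain on $K$. Every chain has a subsequence of length at most $p(p+1)/2$ that is a chain with the same zero set.

*Proof.* If $Q_k\in\mathcal C^{Z_{k-1}}$, then $\mathcal{CP}(Z_k)=\mathcal{CP}(Z_{k-1})\cap Q_k^\perp$ is a face of $\mathcal{CP}(Z_{k-1})$. It has smaller dimension unless $Z_k=Z_{k-1}$, in which case $Q_k$ can be deleted. Conversely, a proper face of $\mathcal{CP}(Z_{k-1})$ lies in a nontrivial supporting hyperplane $Q_k^\perp$. Repeating this step reaches any given face. □

Chains are thus the sequences of reducing directions used in facial reduction.

### 2.2. Penalty representations

A *penalty representation of order $N$* of a closed cone $Z\subset\mathbb R^p$ consists of a matrix $P\in\mathcal{COP}^N$ and linear maps $\pi:\mathbb R^N\to\mathbb R^p$ and $\Phi:\mathcal S(p)\to\mathcal S(N)$. With $\mathcal O=\{v\ge0:P[v]=0\}$, we require:

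- **(R1)** $\pi(\mathcal O)=Z$, and $\pi v\ne0$ for $v\in\mathcal O\setminus\{0\}$;
- **(R2)** $\Phi(A)[v]=A[\pi v]$ for all $v\in\mathcal O$ and $A\in\mathcal S(p)$;
- **(R3)** $\Phi(A)+\|A\|P\in\mathcal{COP}^N$ for all $A\in\mathcal C^Z$.

By (R1), $Z$ is a linear image of the zero set of a single copositive matrix. The three conditions together give
$$A\in\mathcal C^Z\iff \Phi(A)+\rho P\in\mathcal{COP}^N\ \text{ for some }\rho\in\mathbb R.\tag{2}$$
No closure operation occurs in (2).

## 3. Representation theorems and a CQ-free optimality criterion

**Theorem 1**
There is an absolute constant $c_0$ with the following property. For every polyhedral cone $K$ and every chain on $K$, with arbitrary real entries, the zero set $Z$ has a penalty representation of order $N$, where
$$\log_2N\le c_0\,4^{\sqrt{\log_2\nu}}\,(\log_2\nu)^{3/2}.\tag{3}$$
Moreover, $\mathcal{CP}(Z)=\Psi(\mathcal{CP}^N)$ for a linear map $\Psi$. In particular, every face of $\mathcal{CP}(K)$ is a linear image of a completely positive cone of order $\exp(\nu^{o(1)})$.

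For the next theorem, let $\mathbb F=\mathbb Q(\alpha)$, where $\alpha$ is a real algebraic integer given by all coefficients of its minimal polynomial and an isolating interval. Elements of $\mathbb F$ are given by their coordinates in the power basis. Arithmetic, linear algebra and sign tests over $\mathbb F$ take polynomial time [3]. The case $\mathbb F=\mathbb Q$ is included.

**Theorem 2**
Let $K$ and a chain on $K$ with zero set $Z$ be given over $\mathbb F$. Let $\ell$ be the total encoding length of $\mathbb F$, $K$ and the chain.

(a) A penalty representation of $Z$ over $\mathbb F$ can be computed in time polynomial in $\ell$.

(b) There is a linear map $\Psi$ over $\mathbb F$ with $\mathcal{CP}(Z)=\Psi(\mathcal{CP}^N)$, such that $N$ and the encoding length of $\Psi$ are polynomial in $\ell$. It can be computed in polynomial time with an NP oracle.

The polynomials do not depend on the length of the chain.

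**Theorem 3**
Let problem (1) be feasible, with minimal face $\mathcal{CP}(Z)$. Let $P,\Phi,\Psi$ be given by Theorem 1 or Theorem 2.

(a) The map $\Psi$ sends the feasible set of the problem
$$\text{minimize } c(\Psi(Y))\quad\text{subject to}\quad A_i\bullet\Psi(Y)=\beta_i,\ i=1,\dots,n,\quad Y\in\mathcal{CP}^N\tag{4}$$
onto that of (1). Problem (4) has a feasible point in $\operatorname{int}\mathcal{CP}^N$.

(b) A feasible matrix $W^0$ is optimal in (1) iff there exist $\lambda\in\mathbb R^n$ and $\rho\in\mathbb R$ such that $D=\nabla c(W^0)-\sum_i\lambda_iA_i$ satisfies
$$\Phi(D)+\rho P\in\mathcal{COP}^N,\qquad D\bullet W^0=0.$$

The theorems are proved in section 5. We first comment on their scope.

**Remark 1**
The oracle in Theorem 2(b) is necessary unless P = NP. Take $K=\{(t_0,t):0\le t_i\le t_0,\ a^\top t=a_0t_0\}$ and $Q_1[t]=\sum_it_i(t_0-t_i)$. Then $\Psi\ne0$ iff a subset sum instance is solvable. Without the equation, the same chain has $2^{p-1}$ isolated zero rays.

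**Remark 2**
In Theorem 2, the encoding length of the chain cannot be replaced by that of problem (1). For each of the first $n$ primes $q$, take the blocks $\left(\begin{smallmatrix}1&x_q\\x_q&q\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}x_q&q\\q&qx_q\end{smallmatrix}\right)$. Their direct sum is completely positive iff $x_q=\sqrt q$ for all $q$. The coefficients of any map $\Psi$ onto the minimal face therefore generate a field of degree at least $2^n$. The bound (3) involves no arithmetic quantities.

Completely positive cones are known to have non-exposed faces [21] and long chains of faces [18]. The following example shows that a face may admit no short chain at all.

**Example 1**
Let $n\ge2$. The coordinates are $\sigma$, $x=(x_0,\dots,x_n)$, and $g_k,y_{k1},\dots,y_{k4}$ for $k=2,\dots,n$. For $\eta\in\{0,1\}^4$ put
$$\xi^k(\eta)=(\eta_1\eta_2+\eta_3\eta_4)e_k+\eta_1\eta_3e_{k-1}+\eta_2\eta_4e_0 .$$
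Let $K$ be the cone over the polytope in $\{\sigma=1\}$ given by
$$0\le y_{ka}\le g_k,\quad \sum_kg_k\le1,\quad |x_0|\le2,\quad |x_i|\le2\Big(1-\sum_{k\ne i,i+1}g_k\Big)\ \ (i\ge1),$$
$$|x_i-\xi^k_i(\eta)|\le4\Big(1-g_k+\sum_a|y_{ka}-\eta_a|\Big)\quad\text{for all }k,\eta\text{ and }i\in\{0,k-1,k\}.$$
The right-hand sides are affine for $0\le y_{ka}\le1$, so $\nu=O(n)$.

Start a chain with $\sum u(\sigma-u)$, summed over all coordinates $u$ of $g$ and $y$. Its zeros at $\sigma=1$ are the box $\{g=0,\ y=0,\ |x_i|\le2\}$ and the isolated points with $g_k=1$, $y_k=\eta$, $x=\xi^k(\eta)$. Continue with $x_1^2-y_{21}y_{23}$ and, for $k=2,\dots,n$, with
$$x_k^2-2x_{k-1}x_0-y_{k1}y_{k2}-y_{k3}y_{k4}-y_{k+1,1}y_{k+1,3}+2(y_{k-1,1}+y_{k-1,3})x_0,$$
where absent variables are zero. These forms vanish at all the isolated points. On the box they successively impose $x_1=0,\dots,x_n=0$. So they form a chain; let $Z$ be its zero set.

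Let $Q$ be any form vanishing on $Z$. At the isolated points with $g_k=1$ it is a multilinear polynomial in $\eta$. The coefficient of $\eta_1\eta_2\eta_3\eta_4$ gives $Q_{kk}=-Q_{k-1,0}$, where the indices refer to $x$.

Let $B_i$ be the cone over the part of the box where $x_1=\dots=x_i=0$. Suppose that $Q\ge0$ on $B_i$. Since $Q$ vanishes at the center of the box, it is positive semidefinite on the span of $B_i$. It vanishes at $e_0$, so $Q_{kk}=-Q_{k-1,0}=0$ for $k\ge i+2$. Thus $Q$ vanishes on $B_{i+1}$. Every chain defining the face $\mathcal{CP}(Z)$ therefore has length at least $n$.

The closest earlier results are the following. The regularizations in [11, 13] and the extended dual in [12] concern the $K$-semidefinite or copositive side. The duals in [4, 15] apply to (1), but they are stated through the dual cones of faces. Equivalence (2) turns membership in such a cone into one ordinary copositivity constraint.

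Chains appear in [1, 10] as the condition under which a quadratic program has an exact completely positive reformulation. Theorem 2 shows that, for rational data, this hierarchy collapses to its first level after a polynomial-time lifting. Boolean circuits were used in [7] to construct completely positive extensions of 0/1 polytopes. Lemma 6 follows that idea and adds an exact penalty. To our knowledge, no subexponential bound was previously known for strictly feasible completely positive representations of arbitrary faces.

## 4. The properties of the zero set of a chain

We first reduce to the orthant. For $\hat t=(t^+,t^-,s)\in\mathbb R^\nu_+$ put $\pi_0\hat t=t^+-t^-$ and
$$\hat Q_0[\hat t]=\|\mathbf A\pi_0\hat t\|_2^2+\|\mathbf B\pi_0\hat t-s\|_2^2+(t^+)^\top t^-,\qquad \hat Q_k=\pi_0^\top Q_k\pi_0 .$$
This is a chain on $\mathbb R^\nu_+$, and $\pi_0$ maps its zero set $\hat Z$ bijectively onto $Z$. Since $\|\pi_0^\top A\pi_0\|=\|A\|$, a penalty representation of $\hat Z$ gives one of $Z$ by composition.

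In subsections 4.1–4.3, therefore, $Q_1,\dots,Q_d$ is a chain on $\mathbb R^\nu_+$ with zero set $Z$.

### 4.1. A covering by finitely generated cones

For a subspace $V$ put
$$V_k=\{x\in V:Q_1[x]=\dots=Q_k[x]=0\},\qquad V_0=V.$$
A sequence of forms is *semidefinite on $V$* if each $V_k$ is a subspace and $Q_k$ is positive semidefinite on $V_{k-1}$. In that case
$$V_k=V_{k-1}\cap(Q_kV_{k-1})^\perp,\tag{5}$$
and $Q_k$ induces an inner product on $V_{k-1}/V_k$. The property passes to every subspace $U\subset V$, with $U_k=U\cap V_k$.

A vector $z\in Z\setminus\{0\}$ with support $J$ is *elementary* if $(\mathbb R^J)_d=\mathbb Rz$. For $d=1$ these are the minimal zeros of [9]. A *frame* is a nonnegative $\nu\times\nu$ matrix $C$ without zero columns such that $C^\top Q_kC=0$ for all $k$. Clearly $C\mathbb R^\nu_+\subset Z$ for every frame.

**Lemma 2**
Let $t\in Z\setminus\{0\}$ have support $I$. Then the chain is semidefinite on $\mathbb R^I$, and $t\in C\mathbb R^\nu_+$ for a frame $C$ with elementary columns.

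*Proof.* Put $V=\mathbb R^I$ and suppose that $V_{k-1}$ is a subspace. For $x\in V_{k-1}$ and small $\varepsilon>0$ we have $t\pm\varepsilon x\in Z_{k-1}$. Adding the inequalities $Q_k[t\pm\varepsilon x]\ge0$ gives $Q_k[x]\ge0$. Hence $V_k$ is a subspace, and the first claim follows by induction.

By Carathéodory's theorem, $t$ is a nonnegative combination of $\nu$ extreme vectors of the cone $V_d\cap\mathbb R^\nu_+$, with repetitions allowed. They form a frame because all $Q_k$ vanish on the subspace $V_d$. An extreme vector $z$ with support $J$ satisfies $V_d\cap\mathbb R^J=\mathbb Rz$, so it is elementary. □

### 4.2. A Cramer rule for chains

Formula (5) uses $V_{k-1}$ twice, so one might expect the algebraic degree of $V_k$ in the data to double at each step. It does not. The determinant expansion behind this is familiar from the theory of complete quadrics [14].

**Lemma 3**
Let $Q_1,\dots,Q_d\in\mathcal S(q)$ be semidefinite on $V=\mathbb R^q$. Put $r_k=\dim V_{k-1}/V_k$ and $M(s)=I+\sum_ks_kQ_k$. Let $\Pi$ be the orthogonal projector onto $V_d$, and let $[s^r]$ denote the coefficient of $s_1^{r_1}\cdots s_d^{r_d}$. Then
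$$\delta:=[s^r]\det M(s)>0,\qquad [s^r]\operatorname{adj}M(s)=\delta\,\Pi .$$
If all $Q_k$ have spectral norm at most $\Lambda$, then $\delta\le\Lambda^{r_1+\dots+r_d}$.

*Proof.* For a matrix $X$ and a subspace $U$ with orthonormal basis $B$, put $\det_UX=\det(B^\top XB)$. In an orthonormal basis of $V_{k-1}$ ending with a basis of $V_k$, the form $Q_k$ has matrix $\operatorname{diag}(\Lambda_k,0)$, where $\Lambda_k$ is positive definite of order $r_k$. Hence
$$[s_k^{r_k}]\det\nolimits_{V_{k-1}}(s_kQ_k+X)=\det\Lambda_k\cdot\det\nolimits_{V_k}X .$$
Applying this for $k=1,\dots,d$ in turn gives
$$[s^r]\det\Big(X+\sum_ks_kQ_k\Big)=\delta\det\nolimits_{V_d}X,\qquad\delta=\prod_k\det\Lambda_k .$$
The choice $X=I$ proves the claims on $\delta$. For $X=I+uw^\top$, the left side is $[s^r](\det M+w^\top\operatorname{adj}(M)u)$ and the right side is $\delta(1+w^\top\Pi u)$. □

In particular, $\delta$ and the entries of $\delta\Pi$ are signed sums of at most $(q!)^2$ products of at most $q$ entries of the $Q_k$. These bounds do not depend on $d$.

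**Proposition 1**
Suppose that the chain consists of integer matrices of spectral norm at most $\Lambda$, where $\Lambda\ge1$. Then every elementary vector is proportional to an integer vector $z$ with $\|z\|_2\le\Lambda^{(\nu-1)/2}$.

*Proof.* Apply Lemma 3 to the principal submatrices indexed by the support. The matrix $\delta zz^\top/\|z\|_2^2$ is integral, so $z$ can be scaled to have coprime integer entries. The products $z_az_b$ then have greatest common divisor one, so $\delta/\|z\|_2^2$ is a positive integer. Thus $\|z\|_2^2\le\delta\le\Lambda^{\nu-1}$. □

The exponent is optimal already for $d=1$. For a positive integer $h$, the form $\sum_i(t_{i+1}-ht_i)^2$ has spectral norm at most $(h+1)^2$, and its zero ray is generated by $(1,h,\dots,h^{\nu-1})$.

### 4.3. Short linear descriptions for real data

For real data, elementary vectors cannot be written in bits. We instead obtain them from small linear systems whose coefficients can be selected by bits.

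Let $\mathcal M$ be the set of matrices $\sum_kc_kQ_k$ with $c_k\in\{0,\dots,\nu\}$. Let $\Sigma$ consist of $0$, $\pm1$ and the entries of these matrices. For a subspace $V\subset\mathbb R^\nu$, let $\operatorname{size}(V)$ be the least number of scalar unknowns $(x,w)$ in a description
$$V=\{x:\ L_1x+L_2w=0\text{ for some }w\}$$
with coefficients in $\Sigma$, or $\infty$ if there is none. After deleting dependent rows, there are no more equations than unknowns. For $M\in\mathcal M$ we have
$$(MV)^\perp=\{x:\ Mx+L_1^\top\eta=0,\ L_2^\top\eta=0\text{ for some }\eta\}.$$
Consequently,
$$\operatorname{size}(\mathbb R^J)=\nu,\quad\operatorname{size}(U\cap V)\le\operatorname{size}(U)+\operatorname{size}(V),\quad\operatorname{size}((MV)^\perp)\le2\operatorname{size}(V).\tag{6}$$

By (5), one step of the chain at most triples the size. The next lemma makes any number of steps at the same price, but loses some dimensions. Its maximal rank argument goes back to Flanders [8].

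**Lemma 4**
Let the chain be semidefinite on $U$, and let $\mu=\dim U/U_k$. There is a subspace $U'\subset U_k$ with $\dim U/U'\le2\mu$ and $\operatorname{size}(U')\le3\operatorname{size}(U)$.

*Proof.* Choose $M\in\operatorname{span}\{Q_1,\dots,Q_k\}$ whose restriction to $U$ has maximal rank. A nonzero polynomial of degree at most $\nu$ cannot vanish on all of $\{0,\dots,\nu\}^k$, so we may take $M\in\mathcal M$. Put $U'=U\cap(MU)^\perp$.

The size bound follows from (6). The form $M$ vanishes on the subspace $U_k$ of codimension $\mu$. So its rank on $U$, which equals $\dim U/U'$, is at most $2\mu$.

Let $T$ be a complement of $U'$ in $U$, let $u\in U'\setminus\{0\}$, and let $i\le k$. The Gram determinant of $M+\tau Q_i$ on $T\oplus\mathbb Ru$ is
$$\tau\,Q_i[u]\det(M|_T)+O(\tau^2).$$
It vanishes identically by maximality of the rank, and $\det(M|_T)\ne0$. Hence $Q_i[u]=0$, which gives $U'\subset U_k$. □

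The lost dimensions may contain the vector we are looking for. We therefore use these jumps only to find linear equations for it: any $u\in V_{k-1}$ gives an equation $u^\top Q_kx=0$ valid on $V_d$. Jumps at several scales produce many independent equations.

**Lemma 5**
Let the chain be semidefinite on $V$. Let $b\ge2$, $h\ge0$ and $0\le j\le l\le d$ be integers. Let $U\subset V_j$ be a subspace with $\mu:=\dim U/(U\cap V_l)\le b^h$. Then there are a set $\mathcal J\subset\{j+1,\dots,l\}$ and subspaces $T^k\subset V_{k-1}$, $k\in\mathcal J$, such that
$$\operatorname{size}(T^k)\le9^{bh}\operatorname{size}(U),\qquad\sum_{k\in\mathcal J}\dim T^k/(T^k\cap V_k)\ge2^{-h}\mu .\tag{7}$$

*Proof.* We use induction on $h$ and call the sum in (7) the *gain*. Let $h=0$. If $\mu=0$, take $\mathcal J=\emptyset$. If $\mu=1$, take $T^k=U$ for the first $k$ with $U\not\subset V_k$.

Now let $h\ge1$. Starting from $U^0=U$ and $j_0=j$, we perform the following round for $i=0,1,\dots$, maintaining $U^i\subset V_{j_i}$.

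1. Let $k$ be the largest index in $\{j_i,\dots,l\}$ for which $\mu_i:=\dim U^i/(U^i\cap V_k)\le b^{h-1}$.
2. Apply the induction hypothesis to $U^i$ with the indices $j_i$ and $k$. This gains at least $2^{1-h}\mu_i$. If $k=l$, stop.
3. By Lemma 4, choose $U'\subset U^i\cap V_k$ of codimension at most $2\mu_i$ in $U^i$. Put $T^{k+1}=U'$. This gains $u_i:=\dim U'/(U'\cap V_{k+1})$.
4. Put $U^{i+1}=U'\cap V_{k+1}=U'\cap(Q_{k+1}U')^\perp$ and $j_{i+1}=k+1$.

No index is used twice. Let $f_i$ be the dimension of the image of $U^i$ in $V/V_l$, so that $f_0=\mu$. In every round except the last,
$$b^{h-1}<f_i-f_{i+1}\le2\mu_i+u_i .$$
The left inequality follows from $U^{i+1}\subset U^i\cap V_{k+1}$ and the maximality of $k$. The right one holds because $\dim U^i/U^{i+1}\le2\mu_i+u_i$.

Thus fewer than $b$ rounds precede the last one, and each multiplies the size by at most $9$. Together with the induction hypothesis, this gives the size bound. In the last round $f_i=\mu_i$. Hence $\mu\le2\sum\mu_i+\sum u_i$, while the gain is at least $2^{1-h}\sum\mu_i+\sum u_i\ge2^{-h}\mu$. □

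**Proposition 2**
There is an integer $S=S(\nu)$ with
$$\log_2S=O\big(4^{\sqrt{\log_2\nu}}(\log_2\nu)^{3/2}\big)$$
and the following property. For every elementary vector $z$, there is a nonsingular $S\times S$ matrix $\Gamma$ with entries in $\Sigma$ such that the first $\nu$ coordinates of $\Gamma^{-1}e_1$ form a positive multiple of $z$.

*Proof.* Put $h=\lceil\sqrt{\log_2\nu}\,\rceil$ and $b=2^h$, so that $b^h\ge\nu$.

Suppose that the chain is semidefinite on $V$. Apply Lemma 5 with $U=V$, $j=0$ and $l=d$. Discard the indices with zero gain, which leaves at most $\nu$ of them. Put
$$V^+=V\cap\bigcap_{k\in\mathcal J}(Q_kT^k)^\perp .$$
By (5), $V^+$ contains $V_d$, so $(V^+)_d=V_d$.

The space $(V^+)_{k-1}/(V^+)_k$ embeds in $V_{k-1}/V_k$. There it is orthogonal to the image of $T^k$ for the inner product $Q_k$. Summing dimensions over $k$, and using (6) and (7), we obtain
$$\dim V^+/V_d\le(1-2^{-h})\dim V/V_d,\qquad\operatorname{size}(V^+)\le3\nu\,9^{bh}\operatorname{size}(V).$$

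Start from $V=\mathbb R^J$, where $J$ is the support of $z$. After $\lceil2^h\ln\nu\rceil$ repetitions the quotient has dimension less than one, so we have reached $\mathbb Rz$. Since $\log_2\nu\le h^2$,
$$\log_2\operatorname{size}(\mathbb Rz)=O\big(2^hh^2(h^2+2^hh)\big)=O(4^hh^3).$$

Take such a description of $\mathbb Rz$. If it has a solution $(0,w)$ with $w_i\ne0$, add the equation $w_i=0$; this does not change the projection to $x$. Repeat until the solution space is a line. Delete dependent equations, and put in front the row that selects one coordinate $x_i$ with $i\in J$. The resulting matrix is square and nonsingular, and it has the required property. Pad it with an identity block to the common order $S$. □

### 4.4. Unions and linear images

**Lemma 6**
Let $\mathcal Y\subset\{0,1\}^L$, $L\ge1$, be the set accepted by a Boolean circuit with $g$ gates of fan-in at most two. For $y\in\mathcal Y$, let $(P_y,\pi_y,\Phi_y)$ be a penalty representation of order $q$ of a cone $Z_y$. Suppose that its coefficients are polynomials of degree at most two in $y$.

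Then $\{0\}\cup\bigcup_{y\in\mathcal Y}Z_y$ has a penalty representation of order $O(q(L^2+g))$. For data over $\mathbb F$ it is computable in polynomial time.

*Proof.* Add an AND gate for each pair of inputs. Associate with each input a *group* of two *items*, namely its two values. Associate with each gate the group of rows of its truth table, keeping only accepting rows for the output gate.

Two items *conflict* if they give different values to a common wire. In particular, distinct items of one group conflict. A *selection* is a conflict-free choice of one item from each group. Selections $\omega$ correspond bijectively to the elements $y\in\mathcal Y$. Each monomial of degree at most two in $y$ is determined by one group, so we can write
$$P_y=\sum_{i\in\omega}P_i,\qquad\pi_y=\sum_{i\in\omega}\pi_i,\qquad\Phi_y=\sum_{i\in\omega}\Phi_i .$$

Let $v$ consist of a vector $u\in\mathbb R^q_+$ and a vector $w_i\in\mathbb R^q_+$ for each item. For a family $M=(M_i)$ in $\mathcal S(q)$, define the quadratic forms
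$$R[v]=q\sum_{\text{groups }G}\Big\|u-\sum_{i\in G}w_i\Big\|_2^2+\sum_{\{i,j\}\text{ in conflict}}|w_i|\,|w_j|,$$
$$\langle M\rangle[v]=\sum_i\big(2w_i^\top M_iu-M_i[w_i]\big).$$
We claim that if $\sum_{i\in\omega}M_i$ is copositive for every selection $\omega$, then
$$\langle M\rangle[v]\ge-133\,R[v]\sum_i\|M_i\|\qquad\forall v\ge0.\tag{8}$$

Put $\varepsilon=R[v]^{1/2}$ and $\tau=|u|$. For every group $G$ we have $|u-\sum_{i\in G}w_i|\le\varepsilon$.

If $\tau\le6\varepsilon$, then all $|w_i|\le7\varepsilon$, and (8) follows term by term.

If $\tau>6\varepsilon$, choose in each group an item with the largest $|w_i|$. Groups have at most four items, so a chosen item satisfies $|w_i|\ge(\tau-\varepsilon)/4>\tau/5>\varepsilon$. Hence the chosen items do not conflict, and they form a selection $\omega$.

An unchosen item conflicts with a chosen one, so $|w_i|\le5\varepsilon^2/\tau\le\varepsilon$. Its term in $\langle M\rangle$ is at most $11\varepsilon^2\|M_i\|$ in absolute value. A chosen item therefore has $|u-w_i|\le4\varepsilon$, and its term is
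$$M_i[u]-M_i[u-w_i]\ge M_i[u]-16\varepsilon^2\|M_i\| .$$
Summation proves (8).

The case $\varepsilon=0$ describes the nonzero zeros of $R$ in the orthant. They have $u\ne0$, $w_i=u$ for $i$ in a selection $\omega$, and $w_i=0$ otherwise. At such a point, $\langle M\rangle[v]=\sum_{i\in\omega}M_i[u]$.

Let $\|\Phi_i\|$ be the operator norm induced by $\|\cdot\|$. Take an integer $\gamma>133\sum_i(\|P_i\|+\|\Phi_i\|)$, and put
$$P=\langle(P_i)\rangle+\gamma R,\qquad\pi v=\sum_i\pi_iw_i,\qquad\Phi(A)=\langle(\Phi_i(A))\rangle .$$
By (8), $P$ dominates a positive multiple of $R$ on the orthant. Its nonzero zeros therefore correspond to the pairs $(y,u)$ with $y\in\mathcal Y$, $u\ne0$ and $P_y[u]=0$. This gives (R1) and (R2). Applying (8) to $M_i=\Phi_i(A)+\|A\|P_i$ gives (R3). □

**Lemma 7**
If $Z$ has a penalty representation of order $N$, then $\mathcal{CP}(Z)=\Psi(\mathcal{CP}^N)$ for a linear map $\Psi$.

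*Proof.* If $Z=\{0\}$, take $\Psi=0$. Otherwise choose $t^1,\dots,t^r\in Z$ such that the matrices $t^j(t^j)^\top$ form a basis of the span of $\mathcal{CP}(Z)$. Let $D_1,\dots,D_r$ be the dual basis of this span. Take an integer $\gamma\ge\max_j\|D_j\|$, and put
$$A^\circ=\sum_jA[t^j]D_j,\qquad\varphi(A)=\gamma\sum_jA[t^j],\qquad\hat\Phi(A)=\Phi(A^\circ)+2\varphi(A)P .$$
The forms $A$ and $A^\circ$ agree on $Z$. So $\hat\Phi(A)[v]=A[\pi v]$ for $v\in\mathcal O$.

If $A\in\mathcal C^Z$, then $\|A^\circ\|\le\varphi(A)$. By (R3), $\hat\Phi(A)[v]\ge\varphi(A)P[v]$ for all $v\ge0$. It follows that
$$A\in\mathcal C^Z\iff\hat\Phi(A)\in\mathcal{COP}^N,$$
and that $\hat\Phi(I)$ is strictly copositive.

Let $\Psi$ be the adjoint of $\hat\Phi$. Then $\operatorname{trace}\Psi(Y)>0$ for all $Y\in\mathcal{CP}^N\setminus\{0\}$, so the cone $\Psi(\mathcal{CP}^N)$ is closed. Its dual is $\mathcal C^Z$, and hence it equals $\mathcal{CP}(Z)$. □

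## 5. The proofs of Theorems 1–3

### 5.1. The proof of Theorem 1

By Lemma 7 it suffices to construct a penalty representation. By Lemma 1 and the reduction in section 4, we may take a chain on $\mathbb R^\nu_+$ with $d\le\nu^2$.

*Encoding the frames.* Consider a frame with elementary columns. Apply Proposition 2 to each column and form the block diagonal matrix $\Gamma$ of order $\nu S$. After positive scaling of its columns, the frame equals $E\Gamma^{-1}B$. Here $B$ and $E$ are fixed 0/1 matrices: column $a$ of $B$ is the first unit vector of block $a$, and $E$ adds the vectors formed by the first $\nu$ coordinates of the blocks.

Every element of $\Sigma$ can be written as
$$y_+-y_-+\sum_{k,a,b}\sum_{i=1}^\nu y_{kabi}(Q_k)_{ab}$$
with binary coefficients. Thus all these matrices $\Gamma$ occur among the values of one linear function $\Gamma(y)$, $y\in\{0,1\}^L$, where $L$ is polynomial in $\nu S$.

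Call $y$ *good* if $\Gamma(y)$ is nonsingular and $C(y)=E\Gamma(y)^{-1}B$ is a frame. Put $Z_y=C(y)\mathbb R^\nu_+$ for good $y$, and $Z_y=\{0\}$ otherwise. By Lemma 2, $Z=\bigcup_yZ_y$.

*Representing one cone $Z_y$.* Write $\Gamma=\Gamma(y)$. Introduce nonnegative unknowns $\theta,\eta\in\mathbb R^\nu$, $H\in\mathbb R^{\nu\times\nu}$ and one slack variable. Introduce also free vectors $x,\lambda_{ab}$ and free matrices $X,X_k$. Write each free scalar as a difference of two nonnegative ones, and collect all nonnegative unknowns in a vector $v$.

With $\sigma=\mathbf 1^\top\theta$, consider the homogeneous linear system
$$\Gamma x=B\theta,\qquad\Gamma^\top\lambda_{ab}=(Ex)_aE^\top e_b\quad(a,b=1,\dots,\nu),\tag{9}$$
$$\Gamma X=\sigma I,\qquad EXB=H,\qquad H^\top\mathbf 1=\varepsilon\sigma\mathbf 1+\eta,\tag{10}$$
$$\Gamma^\top X_k=E^\top Q_kH,\qquad B^\top X_k=0\quad(k=1,\dots,d),\tag{11}$$
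$$\mathbf 1^\top v=\kappa\sigma .\tag{12}$$
There are finitely many $y$. We can therefore choose $\varepsilon>0$ so small, and then $\kappa$ so large, that for every good $y$ each $\theta\ge0$ extends to a solution $v\ge0$.

Conversely, a nonzero solution $v\ge0$ has $\sigma>0$ by (12). By (10), $\Gamma$ is nonsingular and $H=\sigma C(y)$ is nonnegative without zero columns. By (11), $C(y)^\top Q_kC(y)=0$ for all $k$. So $y$ is good, and $Ex=C(y)\theta\ne0$.

Let $P_y[v]$ be $\gamma$ times the sum of the squared residuals of (9)–(12), where $\gamma>0$. Put
$$\pi_yv=Ex,\qquad\Phi_y(A)[v]=A[Ex]-2\sum_{a,b}A_{ab}\,\lambda_{ab}^\top(\Gamma x-B\theta).$$
Conditions (R1) and (R2) hold by what we have just shown.

As in exact augmented Lagrangians [6], the multiplier term cancels the error of first order. Indeed, let $y$ be good, and let $r=\Gamma x-B\theta$ and $r_{ab}=\Gamma^\top\lambda_{ab}-(Ex)_aE^\top e_b$ be the residuals of (9). Put $\xi=E\Gamma^{-1}r=Ex-C(y)\theta$. Then
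$$\lambda_{ab}^\top r=(Ex)_a\xi_b+r_{ab}^\top\Gamma^{-1}r,$$
and therefore
$$\Phi_y(A)[v]=A[C(y)\theta]-A[\xi]-2\sum_{a,b}A_{ab}\,r_{ab}^\top\Gamma^{-1}r .$$
For $A\in\mathcal C^{Z_y}$ the first term is nonnegative. The other terms are quadratic in the residuals, so (R3) holds for large $\gamma$.

If $y$ is not good, then $P_y$ is strictly copositive, and (R3) holds for large $\gamma$ by compactness. One value of $\gamma$ serves for all $y$.

*Taking the union.* These representations have a common order polynomial in $\nu S$, and their coefficients have degree at most two in $y$. Lemma 6 with $\mathcal Y=\{0,1\}^L$ gives a representation of $Z$ of order polynomial in $\nu S$. Now (3) follows from Proposition 2. □

### 5.2. The proof of Theorem 2

(a) Reduce to the orthant, and multiply each $Q_k$ by a positive integer so that its entries lie in $\mathbb Z[\alpha]$.

Let $z$ be elementary, and apply Lemma 3 on its support. A nonzero column of $\delta\Pi$ is a positive multiple of $z$. Its entries are signed sums of at most $(\nu!)^2$ products of at most $\nu$ entries of the $Q_k$. Reduce these entries modulo the monic minimal polynomial of $\alpha$. They then have integer coordinates of bit length at most $\ell'$, where $\ell'$ is a fixed polynomial in $\ell$.

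Encode the $\nu\times\nu$ matrices over $\mathbb Z[\alpha]$ with such coordinates as $C(y)$, with $C(y)$ affine in the bits $y$. Whether $C(y)$ is a frame can be tested in polynomial time. Hence a circuit accepting exactly these $y$ can be built in polynomial time [2].

By Lemma 2, $Z$ is the union of $\{0\}$ and the cones $C(y)\mathbb R^\nu_+$ with $y$ accepted. Each of these cones has the penalty representation
$$P_y=0,\qquad\pi_y=C(y),\qquad\Phi_y(A)=C(y)^\top AC(y).$$
Lemma 6 completes the construction.

(b) Consider the vectors $t=\pi_0C(y)(e_a+e_b)$ with $y$ accepted and $a\le b$. They lie in the original zero set $Z$, and the matrices $tt^\top$ span the linear hull of $\mathcal{CP}(Z)$.

The existence of such a matrix outside a given subspace is an NP question, and a witness can be found bit by bit with the oracle. After at most $p(p+1)/2$ repetitions we have a basis of polynomial encoding length. The rest of the construction in Lemma 7 is linear algebra over $\mathbb F$. □

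### 5.3. The proof of Theorem 3

Put $F=\mathcal{CP}(Z)$. By minimality, the feasible set of (1) meets the relative interior of $F$. This relative interior equals $\Psi(\operatorname{int}\mathcal{CP}^N)$ by [19, Theorem 6.6], which proves (a).

For (b) we use conic duality under the Slater condition (see [16, Proposition 1]), applied to $F$:

> If $A_0\bullet W$ has a finite infimum on the feasible set, then this infimum equals $\beta^\top\lambda$ for some $\lambda$ with $A_0-\sum_i\lambda_iA_i\in F^*=\mathcal C^Z$.

*Necessity.* An optimal $W^0$ minimizes $\nabla c(W^0)\bullet W$ on the feasible set. Hence there is $\lambda$ with $D\in\mathcal C^Z$ and $D\bullet W^0=0$. It remains to apply (2).

*Sufficiency.* By (2), $D\in\mathcal C^Z$. For every feasible $W$,
$$c(W)-c(W^0)\ge\nabla c(W^0)\bullet(W-W^0)=D\bullet W\ge0 .$$
The theorem is proved. □

## 6. Dual formulations and quadratic programs

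Let $c(W)=A_0\bullet W$. The standard dual of (1) is a $K$-semidefinite problem, and it may have a duality gap. Using a penalty representation for the minimal face, consider instead the copositive problem
$$\text{maximize }\beta^\top\lambda\quad\text{subject to}\quad\Phi(A_0)-\sum_i\lambda_i\Phi(A_i)+\rho P\in\mathcal{COP}^N.\tag{13}$$

**Proposition 3**
If (1) has a finite optimal value, then (13) has the same value and attains it. The order $N$ can be chosen to satisfy (3). If the problem and a chain defining its minimal face are given over $\mathbb F$, a dual of the form (13) can be computed from them in polynomial time.

*Proof.* By (2), the feasible vectors $\lambda$ are exactly those with $A_0-\sum_i\lambda_iA_i\in\mathcal C^Z$. Apply the duality statement of subsection 5.3, together with Theorems 1 and 2(a). □

For the quadratic programs of [1, 10], the chain is part of the input. Consider
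$$\text{minimize }A_0[t]\quad\text{subject to}\quad t\in K,\ \ Q_1[t]=\dots=Q_d[t]=0,\ \ H[t]=1,\tag{14}$$
where the $Q_k$ form a chain, $Z\ne\{0\}$, and $H$ is positive on $Z\setminus\{0\}$. The optimal value is the largest $\lambda$ with $A_0-\lambda H\in\mathcal C^Z$. For rational data, Theorem 2(a) therefore converts (14) in polynomial time into the copositive problem in two variables
$$\max\{\lambda:\ \Phi(A_0)-\lambda\Phi(H)+\rho P\in\mathcal{COP}^N\}.$$
This problem has the same value as (14) and attains it.

The hypothesis that a sequence is a chain is no harder to check than copositivity.

**Proposition 4**
For rational $K,Q_1,\dots,Q_d$, with $d$ part of the input, deciding whether the $Q_k$ form a chain on $K$ is coNP-complete.

*Proof.* The construction in Theorem 2(a) can be run on any sequence. Let $P_k,\Phi_k$ be its output for $Q_1,\dots,Q_{k-1}$. By (R1)–(R3) and induction on $k$, the sequence is a chain iff all matrices $\Phi_k(Q_k)+\|Q_k\|P_k$ are copositive. Copositivity is coNP-complete [17], and it is the special case $d=1$, $K=\mathbb R^p_+$. □

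Finally, Lemma 3 extends the theorem of Vavasis [20] on short solutions of quadratic programs to any number of objectives.

**Proposition 5**
Let $q_k(x)=Q_k[x]+2a_k^\top x$, $k=1,\dots,d$, be rational quadratic functions, not necessarily convex. Suppose that $(q_1,\dots,q_d)$ attains its lexicographic minimum on a rational polyhedron $\{x:Gx\le g\}$. Then it does so at a rational point whose encoding length is polynomial in that of the input. The polynomial does not depend on $d$.

*Proof.* Let $x^*$ be a minimizer, and let $G_0x=g_0$ be its active constraints. Put $V_0=\ker G_0$ and $V_k=\{u\in V_{k-1}:Q_k[u]=0\}$.

Suppose that $V_{k-1}$ is a subspace and that $q_1,\dots,q_{k-1}$ are constant on $x^*+V_{k-1}$. Then $x^*$ minimizes $q_k$ locally on this affine space. So $Q_k$ is positive semidefinite on $V_{k-1}$, and $Q_kx^*+a_k\perp V_{k-1}$. Hence $V_k$ is a subspace and $q_k$ is constant on $x^*+V_k$. By induction, this holds for all $k$.

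Apply Lemma 3 to $G_0^\top G_0,Q_1,\dots,Q_k$, after clearing denominators. The projectors $\Pi_k$ onto $V_k$ are rational of polynomial encoding length. By (5), the linear system
$$G_0x=g_0,\qquad\Pi_{k-1}(Q_kx+a_k)=0,\quad k=1,\dots,d,$$
has solution set $x^*+V_d$. Together with $Gx\le g$, it defines a nonempty rational polyhedron of minimizers. This polyhedron contains a point of polynomial encoding length. □

## 7. Conclusions

We have shown that facial reduction for problem (1) ends in a problem that can be written over an ordinary completely positive cone, without exponential growth of the order.

- For arbitrary real data, order $\exp((p+m)^{o(1)})$ suffices for a strictly feasible reformulation, a CQ-free optimality criterion and, for a linear cost, a strong copositive dual.
- For a chain given over a real number field, the order is polynomial in the encoding length of the field, the cone $K$ and the chain.
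- For rational data, iterating the passage to immobile indices gives no more expressive power than one step, up to a polynomial-time lifting.

The representations are not small in a practical sense, and Theorem 1 gives no bound on their coefficients. It remains open whether every face of $\mathcal{CP}^p$ is a linear image of $\mathcal{CP}^N$ with $N$ polynomial in $p$. By subsection 5.1, a polynomial bound in Proposition 2 would prove this.
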